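\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bS}{\mathbb{S}^d_+}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
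\newcommand{\ran}{\operatorname{ran}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[HJB PPDEs as limits of classical equations]{Path-dependent Hamilton--Jacobi--Bellman PDEs\\ as limits of classical equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which path-dependent Hamilton--Jacobi--Bellman PDEs are limits of classical, state-dependent equations in the same dimension. Convergence means that the viscosity solutions converge at the initial time for all bounded Lipschitz terminal functions on path space. The classical equations have uniformly bounded drifts, their diffusion matrices lie in a compact convex set \(\sA\) containing all small nonnegative matrices, and the inverses of their smallest eigenvalues are bounded in \(L^p_{\mathrm{loc}}\). We prove that a driftless, uniformly elliptic equation with Lipschitz coefficients and diffusion matrices in \(\sA\) is such a limit if and only if it forgets its past whenever one of its diffusion matrices lies outside the convex hull of \(\{a \in \sA \colon \dim \ker a > p\}\). When \(\sA\) is given by a bound on the trace, all these equations are limits for \(p < d-1\), and only the classical ones are limits for \(p \geq d-1\). As a by-product, we confirm the time-inhomogeneous part of a conjecture of Lowther.
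\end{abstract}

\maketitle

\section{Introduction}

Path-dependent partial differential equations (PPDEs) describe control problems and models of uncertainty whose dynamics have a memory. The basic example is the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation} \label{eq: PPDE}
\begin{cases}
\dot\partial v + \sup_{f \in F} \big\{ \langle \nabla v, b (f, t, \omega) \rangle + \tfrac12 \tr \big[ \nabla^2 v \, a (f, t, \omega) \big] \big\} = 0 & \text{on } [0, T) \times \Omega, \\
v (T, \cdot) = \psi & \text{on } \Omega,
\end{cases}
\end{equation}
where \(\Omega := C([0, T]; \bR^d)\). Its Crandall--Lions viscosity solutions were studied in \cite{CGRR, CN, zhou}. Criens \cite{criens} proved that compact convergence of the data implies compact convergence of the solutions. His proof shows that the underlying sets of semimartingale laws converge, and it requires no uniformity of the Lipschitz constants.

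In that theorem the limit is known in advance. If the coefficients are merely bounded, the sets of laws with a given starting point still converge along subsequences, and one would like to know what the limits are. In homogenization this is called a closure problem. Here we consider it for {\em classical} equations, whose coefficients depend on \(\omega\) only through \(\omega (t)\). The question is whether equations without memory can converge to an equation with memory, and to which ones.

It turns out that the answer depends on the ranks of the available diffusion matrices. Let \(\sA\) be a compact convex set of nonnegative symmetric matrices that contains all sufficiently small ones, and let \(p \geq 0\). We admit sequences of classical equations with uniformly bounded drifts and with diffusion matrices in \(\sA\) whose smallest eigenvalues \(\lambda_n\) satisfy
\[
\sup_n \int_0^T \int_{|x| \leq R} \lambda_n (t, x)^{-p} \, dx \, dt < \infty, \quad R > 0.
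\]
For \(p = 0\) this is no restriction. We call \eqref{eq: PPDE} an {\em \((\sA, p)\)-limit} if there is one such sequence whose solutions converge at time zero to those of \eqref{eq: PPDE}, for every bounded Lipschitz function \(\psi\) on \(\Omega\). Set
\begin{equation} \label{eq: hull}
\sA_p := \co \big\{ a \in \sA \colon \dim \ker a > p \big\}.
\end{equation}
Our main result, Theorem~\ref{thm: main}, concerns driftless, uniformly elliptic equations with Lipschitz coefficients and diffusion matrices in \(\sA\). These correspond to random \(G\)-expectations \cite{nutz}. It reads as follows:
\begin{quote}
{\em Such an equation is an \((\sA, p)\)-limit if and only if it forgets its past whenever one of its diffusion matrices lies outside \(\sA_p\).}
\end{quote}
If \(\sA = \{\tr a \leq 1\}\) and \(p < d - 1\), the condition is void, so that arbitrary path dependence can be created without adding a state variable. For \(p \geq d - 1\), the endpoint included, none can be created. If \(\sA = \{a \leq I\}\), memory can be carried exactly as long as \(\tr a \leq d - 1 - \lfloor p \rfloor\), and the class of limits shrinks at each of the integers \(p = 1, \dots, d-1\).

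The closest earlier work seems to be Lowther's paper \cite{lowther}. He showed that limits of one-dimensional martingale diffusions are strong Markov whenever they are continuous in probability, and he gave a planar example with a non-Markovian limit. In this example, a random variable is hidden in the fine digits of a frozen coordinate, an idea on which our construction builds. He conjectured that for \(d \geq 2\) every c\`adl\`ag process is a limit of martingale diffusions in finite-dimensional distributions, and that time-homogeneous diffusions suffice for \(d \geq 3\). The first statement is our Corollary~\ref{cor: lowther}. A compactness theorem for multidimensional martingale diffusions under uniform local regularity assumptions is given in \cite{PRS}. The mimicking theorems \cite{BS, gyongy} also replace path-dependent coefficients by classical ones, but without enlarging the state they match only the marginals at single times.

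For linear equations in divergence form, Camar-Eddine and Seppecher \cite{CES} used thin fibres to approximate nonlocal Dirichlet forms by diffusion functionals in dimension three, while integrability conditions that exclude nonlocal limits are found in \cite{BCD}. For equations in non-divergence form, negative moments of the ellipticity were combined with Alexandrov-type estimates in \cite{AS, GZ} to prove homogenization to constant coefficients. The role of singular matrices in \eqref{eq: hull} is reminiscent of the structure theorem in \cite{DPR}. We are not aware of an earlier description of the path-dependent limits under prescribed bounds, even for linear equations.

Let us explain the proof. For sufficiency, the past is stored in the microscopic position of the process. Different histories are confined to disjoint thin neighbourhoods of affine subspaces. These have small \(L^p\)-cost when their codimension exceeds \(p\). The main difficulty is that the subspaces intersect, while the bound \(a \in \sA\) leaves no time to move the histories one after another. We move them simultaneously and let them take turns only near the intersections. For necessity, a pasting argument shows that histories with different futures must occupy asymptotically disjoint parts of space-time. By Krylov's estimate, each history whose diffusion matrix lies outside \(\sA_p\) consumes a fixed amount of \(\int \lambda_n^{-p}\). Only countably many futures can then be distinguished, and connectedness of the path space reduces this number to one.

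Section~\ref{sec: main} contains the precise statements and examples. All constructions and proofs are collected in Section~\ref{sec: proofs}.

\section{A closure theorem for nonlinear path-dependent PDEs} \label{sec: main}

Fix \(d \in \mathbb{N}\) and \(T > 0\). We write \(\bS\) for the set of nonnegative symmetric \(d \times d\) matrices, \(\lambda (a)\) for the smallest eigenvalue of \(a\), and \(B_R (x)\) for the closed ball in \(\bR^d\), with \(B_R := B_R (0)\). Norms of vectors and matrices are Euclidean. A point \(x \in \bR^d\) is identified with the constant path, and \(\|\omega\|_t := \sup_{s \leq t} |\omega (s)|\).

An {\em equation} consists of an action space \(F\) and of coefficients \(b\) and \(\sigma\) on \(F \times [0, T] \times \Omega\), with values in \(\bR^d\) and \(\bR^{d \times d'}\) for some \(d'\). We put \(a := \sigma \sigma^*\), \(\theta := (b, a)\) and
\[
\Theta (t, \omega) := \{ \theta (f, t, \omega) \colon f \in F \}, \qquad \Sigma (t, \omega) := \{ a (f, t, \omega) \colon f \in F \}.
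\]
Every equation is assumed to satisfy the following condition. It is the assumption of \cite{criens}, specialized to bounded coefficients.

\begin{condition} \label{cond: main}
\quad
\begin{enumerate}
\item[\textup{(i)}] The space \(F\) is compact and metrizable.
\item[\textup{(ii)}] The functions \(b\) and \(\sigma\) are bounded and continuous.
\item[\textup{(iii)}] The sets \(\Theta (t, \omega)\) are convex.
\item[\textup{(iv)}] For some \(C > 0\) and all \(f, t, \omega, \omega'\),
\[
|b (f, t, \omega) - b (f, t, \omega')| + |\sigma (f, t, \omega) - \sigma (f, t, \omega')| \leq C \|\omega - \omega'\|_t.
\]
\end{enumerate}
\end{condition}

An equation is {\em classical} if its coefficients depend on \(\omega\) only through \(\omega (t)\). It is {\em uniformly elliptic} if \(\inf \lambda (a) > 0\), and {\em linear} if \(F\) is a singleton.

By the {\em characteristics} of a continuous semimartingale we mean the pair formed by the Lebesgue densities of its drift and of its quadratic variation. Let \(\cC (t, \omega)\) be the set of laws under which the coordinate process \(X\) equals \(\omega\) on \([0, t]\) and afterwards has characteristics in \(\Theta (\cdot, X)\). These are the laws of the solutions to \(dX = b (\f, \cdot, X) dt + \sigma (\f, \cdot, X) dW\) with predictable controls \(\f\). The sets \(\cC (t, \omega)\) are nonempty and compact, and they are stable under conditioning and pasting, see \cite{CN}. Shrinking the filtration to that of \(X\) replaces the characteristics by their conditional expectations. Hence, by (iii), any filtration may be used in the definition of \(\cC (t, \omega)\), and this set is convex. For bounded continuous \(\psi \colon \Omega \to \bR\), define
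\[
v_\psi (t, \omega) := \sup_{P \in \cC (t, \omega)} E^P [\psi].
\]
When \(\psi\) is also Lipschitz, \(v_\psi\) is the Crandall--Lions viscosity solution to \eqref{eq: PPDE}. It is unique in the class of bounded \(\mathsf{d}\)-Lipschitz functions specified in \cite[Section~2]{criens}, see \cite{CN, zhou}. Only this representation is used below.

Throughout, \(\sA \subset \bS\) is a compact convex set that contains a neighbourhood of \(0\) in \(\bS\). Further, \(p \in [0, \infty)\), and \(\sA_p\) is the compact convex set \eqref{eq: hull}. It equals \(\{0\}\) for \(d - 1 \leq p < d\) and it is empty for \(p \geq d\).

\begin{definition} \label{def: limit}
An equation is an {\em \((\sA, p)\)-limit} if there are classical equations \((F^n, b^n, \sigma^n)\), with solutions \(v^n_\psi\), such that the following hold:
\begin{enumerate}
\item[\textup{(i)}] \(\sup_n \|b^n\|_\infty < \infty\), and \(a^n\) takes positive definite values in \(\sA\).
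\item[\textup{(ii)}] With \(\lambda_n (t, x) := \min_{f \in F^n} \lambda (a^n (f, t, x))\), the functions \(\lambda_n^{-p}\) are bounded in \(L^1 ([0, T] \times B_R)\) for every \(R > 0\).
\item[\textup{(iii)}] \(v^n_\psi (0, x) \to v_\psi (0, x)\) for all \(x \in \bR^d\) and all bounded Lipschitz \(\psi \colon \Omega \to \bR\).
\end{enumerate}
\end{definition}

The restriction to time zero in (iii) is inherent in the problem. If \(\psi\) depends only on the path after time \(t\), then \(v^n_\psi (t, \omega)\) depends only on \(\omega (t)\), and so does any pointwise limit. A classical equation can remember only a history that it has run through.

\begin{definition} \label{def: reg}
Let \(\Gamma\) be one of the correspondences \(\Theta\) and \(\Sigma\). We say that \(\Gamma\) {\em regenerates outside \(\sA_p\)} if, whenever \(\Sigma (t, \omega) \not\subset \sA_p\),
\[
\Gamma (s, \omega') = \Gamma (s, \omega) \quad \text{for all } s \in [t, T] \text{ and all } \omega' \in \Omega \text{ with } \omega' = \omega \text{ on } [t, T].
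\]
\end{definition}

We can now state the closure theorem.

\begin{theorem} \label{thm: main}
Let \(d \geq 1\) and \(p \geq 0\). A uniformly elliptic equation with \(b \equiv 0\) and with diffusion matrices in \(\sA\) is an \((\sA, p)\)-limit if and only if \(\Sigma\) regenerates outside \(\sA_p\).
\end{theorem}

Each of the two implications holds in greater generality.

\begin{theorem} \label{thm: suff}
Let \(d \geq 2\) and \(0 \leq p < d\). Consider an equation with diffusion matrices in \(\sA\), and assume that
\begin{enumerate}
\item[\textup{(a)}] all its diffusion matrices lie in \(\sA_p\), or
\item[\textup{(b)}] it is uniformly elliptic and \(\Theta\) regenerates outside \(\sA_p\).
\end{enumerate}
Then it is an \((\sA, p)\)-limit. The classical equations can be chosen such that their coefficients are smooth in \((t, x)\), \(\limsup_n \|b^n\|_\infty \leq \|b\|_\infty\), and \(v^n_\psi (0, \cdot) \to v_\psi (0, \cdot)\) locally uniformly for every bounded continuous \(\psi\). In addition, one can arrange the following: if \(p = 0\), then \(\|b^n\|_\infty \leq \|b\|_\infty\); if the given equation is linear, so are the classical ones; and in case \textup{(a)}, there is a \(\kappa > 0\) such that \((b^n, a^n) \to (0, \kappa I)\) locally in Lebesgue measure, uniformly in the action.
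\end{theorem}

\begin{theorem} \label{thm: nec}
Let \(d \geq 1\) and \(p \geq 0\). If a uniformly elliptic equation with diffusion matrices in \(\sA\) is an \((\sA, p)\)-limit, then \(\Sigma\) regenerates outside \(\sA_p\).
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Necessity is Theorem~\ref{thm: nec}. For \(p < d - 1\), sufficiency is Theorem~\ref{thm: suff}~(b). For \(p \geq d - 1\) we have \(\sA_p \subset \{0\}\), and regeneration gives \(\Theta (t, \omega) = \Theta (t, \omega (t))\). The equation then has the same solutions as the uniformly elliptic classical equation with coefficient \(\sigma (f, t, \omega (t))\).
\end{proof}

\begin{remark}
By the last assertion of Theorem~\ref{thm: suff}, the coefficients may converge almost everywhere to those of a heat equation while the solutions converge to those of a prescribed nonlinear PPDE. This contrasts with the situation under compact convergence in \cite{criens}. For equations with drift, Theorems~\ref{thm: suff} and \ref{thm: nec} leave open the case in which \(\Sigma\) regenerates but \(\Theta\) does not.
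\end{remark}

The next result is the first part of the conjecture in \cite[Section~2.3]{lowther}.

\begin{corollary} \label{cor: lowther}
Let \(d \geq 2\). Every c\`adl\`ag process \((\xi_t)_{t \geq 0}\) in \(\bR^d\) is the limit, in finite-dimensional distributions, of diffusions \(dX^n_t = \sigma^n (t, X^n_t) dW_t\), where each \(\sigma^n\) is bounded, smooth and Lipschitz, and \(X^n_0\) has the law of \(\xi_0\).
\end{corollary}

To illustrate the results, we compute \(\sA_p\) for two standard bounds.

\begin{example}
(i) Let \(\sA = \{a \in \bS \colon \tr a \leq \Lambda\}\). This set is the convex hull of its elements of rank at most one, so that \(\sA_p = \sA\) for \(p < d - 1\). For these \(p\), every equation with \(\tr a \leq \Lambda\) is an \((\sA, p)\)-limit, with or without drift and ellipticity. For \(p \geq d - 1\), every uniformly elliptic limit satisfies \(\Sigma (t, \omega) = \Sigma (t, \omega (t))\).

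(ii) Let \(\sA = \{a \in \bS \colon a \leq I\}\). For an integer \(k\), the extreme points of the polytope \(\{x \in [0, 1]^d \colon \sum_i x_i \leq k\}\) have entries in \(\{0, 1\}\). Diagonalizing, we find
\[
\sA_p = \big\{ a \in \sA \colon \tr a \leq d - 1 - \lfloor p \rfloor \big\}.
\]
Take \(\alpha_0 \in (0, 1)\) and a strictly increasing Lipschitz function \(\phi \colon \bR \to [\alpha_0, 1]\). Consider the driftless equation with
\[
\Sigma (t, \omega) = \Big\{ \alpha I \colon \alpha_0 \leq \alpha \leq \phi \Big( \int_0^t \omega_1 (s) ds \Big) \Big\}.
\]
For \(t > 0\), the integral can be altered without changing \(\omega\) on \([t, T]\). Therefore this equation is an \((\sA, p)\)-limit if and only if \(\sup \phi \leq (d - 1 - \lfloor p \rfloor)/d\). In the plane and for \(p = 0\), the threshold is \(1/2\).
\end{example}

\section{Storing the Past and the Proofs of the Main Results} \label{sec: proofs}

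Section~\ref{sec: media} states a result on a single time step, from which Theorem~\ref{thm: suff} is deduced in Section~\ref{sec: pf suff}. The one-step result is established in Section~\ref{sec: pf step}. Sections~\ref{sec: pf nec} and \ref{sec: pf lowther} are devoted to Theorem~\ref{thm: nec} and Corollary~\ref{cor: lowther}.

We repeatedly use two standard facts about continuous semimartingales \(X\) whose characteristics \(\vartheta\) are bounded by a common constant. First, the Burkholder--Davis--Gundy inequality gives
\begin{equation} \label{eq: modulus}
P \Big( \sup_{t \leq \tau} |X_t - X_0| \geq \rho \Big) \leq C \tau^4 \rho^{-8}, \quad \tau \leq T, \ \rho > 0.
\end{equation}
Second, for bounded initial values the pairs \((X, \Phi)\), with \(\Phi_t := \int_0^t \vartheta_s ds\), are tight. In every weak limit, \(X\) has the characteristics \(d\Phi / dt\), because the defining martingale properties pass to the limit.

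\subsection{Media and a single time step} \label{sec: media}
Let \(d \geq 2\), \(0 \leq p < d\) and \(\beta \geq 0\). Put \(\gamma := 0\) if \(p = 0\), and fix any \(\gamma \in (0, 1]\) if \(p > 0\). Choose \(\kappa > 0\) such that \(\sA\) contains all \(a \in \bS\) with \(a \leq 51 d \kappa I\), and set \(c_* := (0, \kappa I)\).

A {\em medium of duration \(\tau\)} is a Borel map
\[
c = (b, a) \colon [0, \tau] \times \bR^d \to B_{\beta + \gamma} \times \sA
\]
that is Lipschitz in \(x\), uniformly in \(t\), and satisfies \(\inf \lambda (a) > 0\). Its {\em diffusion} is the strong solution to \(dX_t = b (t, X_t) dt + a^{1/2} (t, X_t) dW_t\). Its {\em cost} is
\[
\sup_{y \in \bR^d} \int_0^\tau \int_{B_1 (y)} \lambda (a (t, x))^{-p} \, \1_{\{c (t, x) \neq c_*\}} \, dx \, dt.
\]
Media can be run one after another, and the cost is subadditive under this operation.

The following proposition says that a classical equation can read off the approximate starting point, let the controller select one of finitely many averaged characteristics attached to that point, and still know the point at the end of the step.

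\begin{proposition} \label{prop: step}
Let \(E \subset \bR^d\) and \(F_0\) be nonempty finite sets, let \(\bar\theta \colon E \times F_0 \to B_\beta \times \sA_p\) be any map, and let \(\Delta \in (0, T]\) and \(R, \epsilon > 0\). There are media \((c^f)_{f \in F_0}\), each of duration \(\Delta\) and cost at most \(\epsilon\), and pairwise disjoint compact sets \((K_y)_{y \in E}\) with the following property. Let \(X\) be a continuous semimartingale that starts at \(x \in B_R\) and has characteristics \(\vartheta_t \in \co \{c^f (t, X_t) \colon f \in F_0\}\). Then, with probability at least \(1 - \epsilon\), there is a pair \((y, f) \in E \times F_0\) such that
\begin{equation} \label{eq: step}
|y - x| \leq \dist (x, E) + \epsilon, \quad X_\Delta \in K_y, \quad \Big| \int_0^\Delta \vartheta_t \, dt - \Delta \bar\theta (y, f) \Big| \leq \epsilon.
\end{equation}
If \(\vartheta_t = c^{f'} (t, X_t)\) for a fixed \(f' \in F_0\), the same holds with the requirement \(f = f'\).
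\end{proposition}

\subsection{Proof of Theorem \ref{thm: suff}} \label{sec: pf suff}
In case (a), \(\Theta\) regenerates for trivial reasons. In both cases, \(\Theta (t, \cdot)\) is Lipschitz for the Hausdorff distance \(d_H\), uniformly in \(t\). The function
\[
g (t, x) := \max \{ \dist (a, \sA_p) \colon a \in \Sigma (t, x) \}
\]
is continuous, and Lipschitz in \(x\). Regeneration, applied to the constant path \(\omega (t)\) and to the path \(\omega\) stopped at \(t\), shows that
\begin{equation} \label{eq: g}
\begin{split}
&g (t, \omega (t)) = \max \{ \dist (a, \sA_p) \colon a \in \Sigma (t, \omega) \}, \\
&g (t, \omega (t)) > 0 \ \Longrightarrow \ \Theta (t, \omega) = \Theta (t, \omega (t)).
\end{split}
\end{equation}
Constants \(C\) in this proof do not depend on \(n\).

{\em Step 1: The \(n\)-th classical equation.}
Let \(\beta := \|b\|_\infty\), and let \(\gamma := 1/n\) if \(p > 0\). Let \(F_0\) be a finite \(1/n\)-dense subset of \(B_\beta \times \sA\). Choose \(\Delta \leq n^{-4}\) such that \(T / \Delta\) is a multiple of \(n\) and such that, on \([0, T] \times B_{n + 1}\),
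\begin{equation} \label{eq: g modulus}
|g (t, x) - g (t', x')| < n^{-2} \quad \text{if } |t - t'| \leq n \Delta \text{ and } |x - x'| \leq n \Delta^{1/4}.
\end{equation}
Put \(t_k := k \Delta\). We define, recursively in \(k\), finite sets \(E_k\), media \(c^f_k\) and disjoint compact sets \((K^k_y)_{y \in E_k}\).

Take \(0 < \epsilon_k \leq \Delta^2 / |F_0|\). If \(k \geq 1\), we also require \(5 \epsilon_k\) to be smaller than the mutual distances of the sets \(K^{k - 1}_y\). Let \(E_k\) be a finite \(\epsilon_k\)-dense subset of \(B_n\). For \(k \geq 1\), the {\em parent} of \(y \in E_k\) is a point \(y' \in E_{k - 1}\) for which \(K^{k - 1}_{y'}\) is nearest to \(y\). Let \(\omega^k_y\) be the piecewise linear path that visits the ancestors of \(y\) at the times \(t_0, \dots, t_{k - 1}\) and equals \(y\) from time \(t_k\) on. To define \(\bar\theta (y, f)\), project \(f\) onto the convex set \(\Theta (t_k, \omega^k_y)\), and project the result onto \(B_\beta \times \sA_p\). Proposition~\ref{prop: step}, with \(R = n\) and \(\epsilon = \epsilon_k\), provides \(c^f_k\) and \(K^k_y\).

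These media are used where \(g\) is small. Elsewhere we use the function \(\hat c^f_k\) obtained by mollifying, at scale \(1/n\), the map that sends \(x\) to the projection of \(f\) onto \(\Theta (t_k, x)\). The interface between the two regions is moved in every step. Namely, let
\[
g_k := \big(1 + 5 (k \bmod n)\big) n^{-2}, \qquad \chi_k (x) := 1 \wedge \big( n^2 (g (t_k, x) - g_k) - 1 \big)^+,
\]
and, for \(t \in [t_k, t_{k + 1})\), set
\[
c^{n, f} (t, x) := (1 - \chi_k (x)) \, c^f_k (t - t_k, x) + \chi_k (x) \, \hat c^f_k (x).
\]
In case (a) we have \(\chi_k \equiv 0\), and in case (b) the matrix part of \(\hat c^f_k\) is bounded below independently of \(n\). So each \(c^{n, f}\) is a medium.

The action space \(F^n\) is the simplex of probability vectors on \(F_0\), and the coefficients \((b^n, a^n)\) are the corresponding convex combinations of the \(c^{n, f}\). For the moment they are only measurable in time. We define \(\cC^n\) and \(v^n_\psi\) as in Section~\ref{sec: main}. The costs of all the \(c^f_k\) add up to at most \(T \Delta\). Since \(\lambda\) is concave, this yields Definition~\ref{def: limit}~(ii). In case (a), it also yields convergence in measure to \(c_*\). Finally, \(\|b^n\|_\infty \leq \beta + \gamma\).

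{\em Step 2: The averaged characteristics.}
Let \(x_n \to x\) and \(P^n \in \cC^n (0, x_n)\). Write \(\bar\vartheta_k\) for the average of the characteristics over \([t_k, t_{k + 1}]\). We claim that, with \(P^n\)-probability tending to one, for all but a fraction \(1/n\) of the indices \(k\),
\begin{equation} \label{eq: U}
\dist (\bar\vartheta_k, \Theta (t_k, X)) \leq C/n.
\end{equation}
If at time \(t_k\) a vertex \(f \in F_0\) of the simplex is selected and then used throughout the step, we claim in addition that
\begin{equation} \label{eq: L}
|\bar\vartheta_k - f| \leq \dist (f, \Theta (t_k, X)) + C/n.
\end{equation}

By \eqref{eq: modulus}, we may restrict ourselves to the event that \(X\) stays in \(B_n\) and that \(|X_t - X_{t_k}| < \Delta^{1/4}\) for all \(k\) and \(t \in [t_k, t_{k + 1}]\). Call \(k\) a {\em memory step} if \(g (t_k, X_{t_k}) \leq g_k\), a {\em classical step} if \(g (t_k, X_{t_k}) \geq g_k + 3 n^{-2}\), and {\em lost} otherwise. For \(n\) consecutive indices, the intervals \((g_k, g_k + 3 n^{-2})\) have mutual distances at least \(2 n^{-2}\). By \eqref{eq: g modulus}, at most one of these indices is lost.

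In a classical step, \(\chi_k (X_t) = 1\) throughout, and \(\Theta (t_k, X) = \Theta (t_k, X_{t_k})\) by \eqref{eq: g}. Lipschitz continuity and convexity of \(\Theta\) give \eqref{eq: U} and \eqref{eq: L}.

In a memory step, \(\chi_k\) vanishes on the ball of radius \(\Delta^{1/4}\) around \(X_{t_k}\). Until it leaves this ball, \(X\) agrees with a process to which Proposition~\ref{prop: step} applies conditionally on the past. Discarding an event of probability at most \(\sum_k \epsilon_k \leq T \Delta\), we may assume that \eqref{eq: step} holds in each memory step \(k\), with some pair \((y_k, f_k)\). If \(k - 1\) and \(k\) are memory steps, then \(X_{t_k} \in K^{k - 1}_{y_{k - 1}}\) and \(|y_k - X_{t_k}| \leq 2 \epsilon_k\). Hence \(y_{k - 1}\) is the parent of \(y_k\).

Fix a memory step \(k\), and let \(j\) be minimal such that \(j, \dots, k\) are all memory steps. Then \(|\omega^k_{y_k} - X| \leq C/n\) on \([t_j, t_k]\). Let \(\omega'\) be equal to \(\omega^k_{y_k} + X_{t_j} - y_j\) on \([0, t_j]\) and to \(X\) afterwards. If \(j = 0\), then \(\omega' = X\). If \(j \geq 1\), then \(g (t_{j - 1}, X_{t_{j - 1}}) > n^{-2}\), so \(g (t_j, X_{t_j}) > 0\) by \eqref{eq: g modulus}, and \(\Theta\) regenerates at time \(t_j\). In both cases,
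\[
d_H \big( \Theta (t_k, X), \Theta (t_k, \omega^k_{y_k}) \big) = d_H \big( \Theta (t_k, \omega'), \Theta (t_k, \omega^k_{y_k}) \big) \leq C/n.
\]
As \(g (t_k, X_{t_k}) \leq 5/n\), it follows from \eqref{eq: g} that the second projection in the definition of \(\bar\theta (y_k, f_k)\) moves its argument by at most \(C/n\). Since \(|\bar\vartheta_k - \bar\theta (y_k, f_k)| \leq \Delta\), we obtain \eqref{eq: U} and \eqref{eq: L}.

{\em Step 3: The upper bound.}
Let \((X, \Phi)\) be a weak limit point of the process and its integrated characteristics under \(P^n\). By \eqref{eq: U}, almost surely, for all \(s < t\) and all directions \(e\),
\[
\langle e, \Phi_t - \Phi_s \rangle \leq \int_s^t \max_{\theta' \in \Theta (u, X)} \langle e, \theta' \rangle \, du.
\]
Thus \(d\Phi / dt \in \Theta (t, X)\) almost everywhere, and the law of \(X\) belongs to \(\cC (0, x)\). It follows that \(\limsup_n v^n_\psi (0, x_n) \leq v_\psi (0, x)\).

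The density of \(F_0\) has not been used so far. For a linear equation, we can therefore take \(F_0\) to be a singleton. Then \(\cC^n (0, x_n)\) and \(\cC (0, x)\) are singletons, and convergence is already proved.

{\em Step 4: The lower bound.}
Take a partition \(0 = s_0 < \dots < s_J = T\) and a finite set \(F' \subset F\). Let \(X^{j, \omega, f}\) solve the given stochastic equation from \((s_j, \omega)\) with the constant action \(f\). Define \(w_J := \psi\) and
\[
w^f_j (\omega) := E \big[ w_{j + 1} (X^{j, \omega, f}) \big], \qquad w_j := \max_{f \in F'} w^f_j.
\]
These functions are continuous and depend only on the path up to time \(s_j\). The number \(w_0 (x)\) dominates the value of every \(F'\)-valued adapted step control on this partition. Every control is a limit in measure of finitely valued adapted step controls, and the corresponding solutions converge by Gronwall's lemma, as in \cite[Section~3.2]{krylov}. So it suffices to show that \(\liminf_n v^n_\psi (0, x_n) \geq w_0 (x)\).

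Let \(\f_j\) be the first maximizer of \(f \mapsto w^f_j (X)\) in some enumeration of \(F'\). In each step of the \(n\)-th equation with \(t_k \in [s_j, s_{j + 1})\), use a vertex in \(F_0\) nearest to \(\theta (\f_j, t_k, X)\). Consider a weak limit point of \((X, \Phi, \f_0, \dots, \f_{J - 1})\), together with the filtration in which \(\f_j\) is revealed at time \(s_j\). By \eqref{eq: L}, \(X\) has the characteristics \(\theta (\f_j, t, X)\) on \([s_j, s_{j + 1}]\). By continuity, \(\f_j\) is still a maximizer. Uniqueness in law for constant actions now gives \(E [w_{j + 1} (X)] = E [w_j (X)]\) for every \(j\), and hence \(E [\psi (X)] = w_0 (x)\).

We have shown that \(v^n_\psi (0, x_n) \to v_\psi (0, x)\) whenever \(x_n \to x\). This is locally uniform convergence.

{\em Step 5: Smoothing.}
Extend \(c^{n, f}\) by \(c_*\) outside \([0, T)\) and mollify it in \((t, x)\). The values remain in \(B_{\beta + \gamma} \times \sA\). The function \(a \mapsto \lambda (a)^{-p}\) is convex, so Jensen's inequality preserves Definition~\ref{def: limit}~(ii). For fixed \(n\), the drifts and the square roots of the diffusion matrices are Lipschitz in \(x\), uniformly in the mollification parameter. They converge in \(L^2 ([0, T]; C (B_R))\) for every \(R\), uniformly in the action. We run the original and the mollified equation with the same control and the same Brownian motion. If the parameter is small enough, Gronwall's lemma shows that the expected uniform distance of the solutions is at most \(1/n\), for all controls and all initial values in \(B_n\). A small parameter also preserves the convergence in measure in case (a). The mollified equations satisfy Condition~\ref{cond: main} and have all the asserted properties. \qed

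\subsection{Proof of Proposition \ref{prop: step}} \label{sec: pf step}
We confine diffusions to sets of width \(r\) by lowering the diffusivity across them to \(\ell := r^{1 + \alpha}\). Here \(\alpha := 2\) if \(p = 0\). If \(p > 0\), we take \(\alpha > 0\) with \(p (1 + \alpha) < \lfloor p \rfloor + 1\). Fix an integer \(N \geq 2\) with \(N \alpha > 1\). As \(r \to 0\), for every constant \(C\),
\begin{equation} \label{eq: scales}
r^{\lfloor p \rfloor + 1} \ell^{-p} \to 0, \qquad \sup_{0 \leq s \leq 4} r^{-2} s^{N - 1} (C \ell - \gamma r s)^+ \to 0.
\end{equation}
Indeed, the supremum is \(O (r)\) for \(p = 0\). For \(p > 0\), only \(s \leq C r^\alpha / \gamma\) contributes, and it is \(O (r^{N \alpha - 1})\). We use the cut-off function \(\zeta (s) := 1 \wedge (2 - s)^+\).

The first lemma collects a diffusion near the points of a lattice. It rests on the fact, going back to \cite{GS}, that uniformly elliptic diffusions can hit points.

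\begin{lemma} \label{lem: round}
Let \(\epsilon > 0\). For every sufficiently small \(\tau > 0\), there is an \(h > 0\) with the following property. For every lattice \(\Gamma\) congruent to \(h \bZ^d\) and every \(\delta > 0\), there is a medium of duration \(\tau\) and cost at most \(\epsilon\) whose diffusion, started at any \(x \in \bR^d\), ends with probability at least \(1 - \epsilon\) within distance \(\delta\) of a point of \(\Gamma \cap B_\epsilon (x)\).
\end{lemma}

We call this {\em rounding to \(\Gamma\) with accuracy \(\epsilon\) and precision \(\delta\)}. It is important that the duration and the lattice do not depend on \(\delta\). The precision can thus be adapted to the medium that is run afterwards.

\begin{proof}
We may assume that \(\Gamma = h \bZ^d\) and \(\delta \leq \epsilon / 2\). Put \(\mathsf{s}_i := \sin (\pi x_i / h)\), \(\mathsf{c}_i := \cos (\pi x_i / h)\) and \(\phi (x) := h^2 \sum_i \mathsf{s}_i^2\). Then \(\sqrt\phi\) is comparable to \(\dist (\cdot, \Gamma)\), and \(|\nabla \phi|^2 \leq 4 \pi^2 \phi\). Off \(\Gamma\), we have
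\[
\nabla^2 (\phi^{1/4}) = \tfrac14 \phi^{-3/4} M, \qquad M := \nabla^2 \phi - \frac{3}{4} \frac{\nabla \phi \otimes \nabla \phi}{\phi},
\]
and \(- 5 \pi^2 I \leq M \leq 2 \pi^2 I\). Consider the unit vector \(e\) with \(e_i := h \mathsf{s}_i \operatorname{sgn} (\mathsf{c}_i) / \sqrt\phi\), where \(\operatorname{sgn} (0) := 1\). With \(m := \sum_i e_i^2 |\mathsf{c}_i|\),
\[
\langle e, M e \rangle = 2 \pi^2 \sum_i e_i^2 (2 \mathsf{c}_i^2 - 1) - 3 \pi^2 m^2 \leq \pi^2 (4 m - 2 - 3 m^2) \leq - \tfrac23 \pi^2.
\]
Let \(M^- \in \bS\) be the negative part of \(M\), which is a Lipschitz function of \(M\), and set \(A := \kappa (I + d M^-)\). Then \(\kappa I \leq A \leq 51 d \kappa I\) and
\[
\tr (A M) \leq \kappa d \big( 2 \pi^2 - \tfrac49 \pi^4 \big) \leq - 8 \kappa d.
\]
Since \(\phi \leq d h^2\), the operator \(\cL_0 := \frac12 \tr (A \nabla^2)\) satisfies
\begin{equation} \label{eq: lyap}
\cL_0 (\phi^{1/4}) \leq - \kappa d (d h^2)^{-3/4} \quad \text{off } \Gamma.
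\end{equation}
For small \(r\), put \(\zeta_r := \zeta (\sqrt\phi / r)\) and define a medium by
\[
b := - \frac{\gamma}{4 \pi r} \zeta_r \nabla \phi, \qquad a := (1 - \zeta_r) A + \zeta_r \ell I.
\]
Its generator is \((1 - \zeta_r) \cL_0 + \zeta_r \cL_1\), where \(\cL_1 := \frac{\ell}{2} \tr \nabla^2 - \frac{\gamma}{4 \pi r} \langle \nabla \phi, \nabla \rangle\). By \eqref{eq: lyap}, the hitting time \(\varsigma\) of \(\{\phi \leq 4 r^2\}\) satisfies \(E [\varsigma] \leq h^2 / \kappa\), for all \(r\) and all starting points.

Next we show that the diffusion stays near \(\Gamma\) after \(\varsigma\). Let
\[
G (y) := \frac14 \int_0^y \min \big\{ u^{-3/4}, \, r^{-3/2} (u / r^2)^{N - 1} \big\} \, du.
\]
Then \(G'\) is Lipschitz, \(G'' (y) \leq N G' (y) / y\), and \(y^{1/4} - \sqrt r \leq G (y) \leq y^{1/4}\). Where \(\zeta_r < 1\), the function \(G (\phi) - \phi^{1/4}\) is constant, and so \(\cL_0 G (\phi) \leq 0\). Where \(\zeta_r > 0\), we have \(s := \phi / r^2 \leq 4\) and, for small \(r\), \(|\nabla \phi|^2 \geq 4 \pi \phi\). There,
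\[
\cL_1 G (\phi) \leq G' (\phi) (C \ell - \gamma \phi / r) \leq r^{-3/2} s^{N - 1} (C \ell - \gamma r s)^+.
\]
It\^o's formula and \eqref{eq: scales} show that \(E [G (\phi (X_\tau)) \1_{\{\varsigma \leq \tau\}}] \to 0\) as \(r \to 0\), uniformly in the starting point.

Let \(\tau\) be so small that \(\tau |B_1| \kappa^{-p} \leq \epsilon / 2\) and that, by \eqref{eq: modulus}, \(P (|X_\tau - x| \geq \epsilon / 2) \leq \epsilon / 3\). Choose \(h\) with \(h^2 / (\kappa \tau) \leq \epsilon / 3\), so that \(P (\varsigma > \tau) \leq \epsilon / 3\). For small \(r\), we then have \(P (\varsigma \leq \tau, \, \dist (X_\tau, \Gamma) > \delta) \leq \epsilon / 3\). The cost is at most \(\epsilon / 2 + C_h r^d \ell^{-p}\), which is less than \(\epsilon\) for small \(r\), by \eqref{eq: scales} and \(p < d\).
\end{proof}

Call a pair \((b, a) \in B_\beta \times \sA\) {\em thin} if \(\dim \ker a > p\). In particular, \((b, 0)\) is thin. A subset of \(\bR^d\) is {\em generic} for a finite family of thin pairs \((b_i, a_i)\) if no difference of two distinct points lies in one of the subspaces \(\ran a_i\) or \(\bR (b_i - b_j)\). As \(d \geq 2\), these subspaces are proper. Therefore almost every rotation of \(h \bZ^d\) is generic.

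\begin{lemma} \label{lem: tube}
Let \(E\) be a finite set that is generic for the thin pairs \(\theta_z = (b_z, a_z)\), \(z \in E\). Let \(\tau \in (0, T]\) and \(\rho, \epsilon > 0\). Assume that
\begin{equation} \label{eq: sep}
|z - z'| > 2 \rho \quad \text{whenever } \theta_z \neq \theta_{z'} \text{ and } a_z, a_{z'} \neq 0.
\end{equation}
Then there are \(\delta > 0\), a medium \(c\) of duration \(\tau\) and cost at most \(\epsilon\), and pairwise disjoint compact sets \(K_z\) within distance \(\epsilon\) of \(z + \tau b_z + \ran a_z\), such that the diffusion started in \(B_\delta (z)\) satisfies
\[
P \Big( X_\tau \in K_z, \ \sup_{t \leq \tau} |c (t, X_t) - \theta_z| \leq \epsilon \Big) \geq 1 - C \tau^4 \rho^{-8} - \epsilon,
\]
where \(C\) is the constant from \eqref{eq: modulus}.
\end{lemma}

\begin{proof}
The graph of \(Y^z_t := z + t b_z + a_z^{1/2} W_t\) is contained in
\[
\Pi_z := \{ (t, z + t b_z + u) \colon t \in [0, \tau], \, u \in \ran a_z \}.
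\]
If \(a_z = 0\), let \(D_z := \Pi_z\). By genericity, these segments are pairwise disjoint. Now let \(a_z \neq 0\). Again by genericity, \(\Pi_z\) meets each of the segments in at most one point, and not at time zero. The graph of \(Y^z\) almost surely avoids these finitely many points, because \(Y^z_t\) has no atoms for \(t > 0\). We obtain \(D_z\) by removing small open balls around them from \(\Pi_z \cap ([0, \tau] \times B_\rho (z))\). If the balls are small enough, \(D_z\) contains the graph of \(Y^z\) with probability at least \(1 - C \tau^4 \rho^{-8} - \epsilon / 2\).

The compact sets \(D_z\) are pairwise disjoint. For two points with nonzero matrices, this follows from \eqref{eq: sep} if their pairs differ, and from genericity if they agree. Choose Lipschitz functions \(\chi_z \colon [0, \tau] \times \bR^d \to [0, 1]\) with disjoint compact supports such that \(\chi_z = 1\) near \(D_z\). Let \(K_z\) be a sufficiently small compact neighbourhood of \(\{x \colon (\tau, x) \in D_z\}\).

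Let \(\pi_z\) be the orthogonal projection onto \(\ker a_z\), and put \(y_z (t, x) := \pi_z (x - z - t b_z)\). For small \(r\), set
\begin{align*}
c_z &:= \Big( b_z - \frac{\gamma}{2 r} y_z, \ \Big(1 - \frac{\ell}{\kappa}\Big) a_z + \ell I \Big), \\
c &:= c_* + \sum_{z \in E} \chi_z \, \zeta (|y_z| / r) \, (c_z - c_*).
\end{align*}
By convexity of \(\sA\), this is a medium. Its cost is \(O (r^{\lfloor p \rfloor + 1} \ell^{-p})\), since \(\dim \ker a_z \geq \lfloor p \rfloor + 1\). By \eqref{eq: scales}, the cost tends to zero.

Let \(Z\) solve the linear equation with the coefficients \(c_z\), driven by \(W\) and started in \(B_{r^2} (z)\). The process \(y_t := y_z (t, Z_t)\) satisfies
\[
dy_t = - \frac{\gamma}{2 r} y_t \, dt + \sqrt\ell \, \pi_z \, dW_t.
\]
With \(s_t := |y_t|^2 / r^2\), the drift of \(s_t^N\) is at most \(N r^{-2} s_t^{N - 1} (C_N \ell - \gamma r s_t)\). Optional stopping and \eqref{eq: scales} show that \(\sup_{t \leq \tau} s_t \to 0\) in probability as \(r \to 0\). Consequently, \(c_z (t, Z_t) \to \theta_z\) and \(Z_t \to Y^z_t\), uniformly in \(t\) and in probability. All this is uniform in the starting point. Suppose that the graph of \(Y^z\) lies in \(D_z\). Then, up to an event of vanishing probability, the graph of \(Z\) stays in the region where \(c = c_z\), and \(Z\) coincides with the diffusion of \(c\) by pathwise uniqueness. It remains to take \(r\) small and \(\delta := r^2\).
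\end{proof}

The next lemma removes the separation assumption \eqref{eq: sep} without slowing the diffusions down.

\begin{lemma} \label{lem: turns}
Let \(\{z_1, \dots, z_m\}\) be distinct points that form a generic set for the thin pairs \(\theta_i = (b_i, a_i)\), and let \(\Delta \in (0, T]\) and \(\epsilon > 0\). There are \(\delta > 0\), a medium \(c\) of duration \(\Delta\) and cost at most \(\epsilon\), and pairwise disjoint compact sets \(K_i\), such that the diffusion started in \(B_\delta (z_i)\) satisfies
\[
P \Big( X_\Delta \in K_i, \ \Big| \int_0^\Delta c (t, X_t) dt - \Delta \theta_i \Big| \leq \epsilon \Big) \geq 1 - \epsilon.
\]
\end{lemma}

\begin{proof}
{\em Step 1: The medium.}
Put \(H_i (t) := z_i + t b_i + \ran a_i\). Divide \([0, \Delta]\) into \(L\) slots of length \(\tau := \Delta / L\), with \(L\) large, and set \(\rho := \tau^{1/4}\). Starting from \(K^0_i := B_{\tau^2} (z_i)\), we construct for each \(l \leq L\) pairwise disjoint compact sets \(K^l_i\) within distance \(C (l + 1) \tau^2\) of \(H_i (l \tau)\).

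Slot \(l\) begins with a rounding of duration at most \(\tau^2\) to a lattice that is generic for all the pairs \(\theta_i\) and \((b_i, 0)\). Its accuracy \(\epsilon_l \leq \tau^2\) is less than a third of the mutual distances of the sets \(K^l_i\). The finitely many lattice points within distance \(\epsilon_l\) of \(K^l_i\) are called {\em nodes of type \(i\)}. Such a node \(z\) is {\em active} if
\[
l \equiv i \pmod m \qquad \text{or} \qquad \dist (z, H_j (l \tau)) > 3 \rho \ \text{ for all } j \neq i.
\]
We assign the pair \(\theta_i\) to the active nodes of type \(i\), and \((b_i, 0)\) to the other nodes of that type.

Every node lies within distance \(C L \tau^2 < \rho\) of the subspace of its own type. Of two active nodes of different types, at least one satisfies the second alternative. Hence \eqref{eq: sep} holds. For the rest of the slot we run the medium from Lemma~\ref{lem: tube}, with \(\tau^2\) in place of \(\epsilon\). Its \(\delta\) is taken as the precision of the preceding rounding. Let \(K^{l + 1}_i\) be the union of the sets \(K_z\) over the nodes of type \(i\). The distance to the subspace of type \(i\) has grown by at most \((2 + \beta) \tau^2\), as required.

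Set \(K_i := K^L_i\) and \(\delta := \tau^2\). The cost and the probability of failure are \(O (\tau^2)\) per slot, and so \(O (\tau)\) in total.

{\em Step 2: The waiting time vanishes.}
Fix \(i\), start the diffusion at arbitrary points of \(K^0_i\), and let \(L \to \infty\). Let \(V^L_t\) be the amount of time in \([0, t]\) that belongs to slots in which an active node is reached. With probability tending to one, uniformly in \(t\),
\[
\int_0^t c (s, X_s) ds = (t b_i, V^L_t a_i) + o (1).
\]
It remains to prove that \(V^L_\Delta \to \Delta\) in probability. Let \((Y, V)\) be a weak limit point of \((X, V^L)\). Then \(Y_t - t b_i\) is a continuous martingale that starts at \(z_i\) and has quadratic variation \(V_t a_i\). Every \(m\)-th slot is active, so that \(V_t - V_s \geq (t - s) / m\).

We claim that, for \(j \neq i\), the set \(\{t \colon Y_t \in H_j (t)\}\) is almost surely Lebesgue null. If \(\ran a_i \subset \ran a_j\), then \(Y_t \in H_j (t)\) requires \(z_i - z_j + t (b_i - b_j) \in \ran a_j\). By genericity, this holds for at most one \(t\). Otherwise, there is a vector \(e \in \ker a_j\) with \(\langle e, a_i e \rangle > 0\). The quadratic variation of the semimartingale \(\langle e, Y_t - z_j - t b_j \rangle\) has a density that is bounded away from zero. By the occupation times formula, its zero set is Lebesgue null. This proves the claim.

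For every \(\eta > 0\), with probability tending to one,
\[
\Delta - V^L_\Delta \leq \big| \{ t \leq \Delta \colon \dist (X_t, H_j (t)) \leq \eta \text{ for some } j \neq i \} \big|.
\]
The right-hand side is an upper semicontinuous function of the path \(X\). Taking expectations, and letting first \(L \to \infty\) and then \(\eta \to 0\), we get \(E [\Delta - V_\Delta] = 0\).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: step}]
By the definition of \(\sA_p\), there are \(J \in \mathbb{N}\) and thin pairs \(\theta_1 (y, f), \dots, \theta_J (y, f)\) whose arithmetic mean is within \(\epsilon / (2 \Delta)\) of \(\bar\theta (y, f)\), for all \((y, f)\). Let \(\epsilon' > 0\) be small. In what follows, all accuracies, all durations of roundings and all error parameters in Lemma~\ref{lem: turns} are at most \(\epsilon'\).

The media \(c^f\) differ only in a short initial phase. Take \(\tau\) and \(h\) from Lemma~\ref{lem: round}, and choose pairwise disjoint translates \((\Gamma_f)_{f \in F_0}\) of \(h \bZ^d\). The medium \(c^f\) begins with a rounding to \(\Gamma_f\), whose precision \(\delta_0\) is less than a fifth of the mutual distances of these lattices. By \eqref{eq: modulus}, we can take \(\tau\) so small that \(P (|X_\tau - x| > \epsilon') \leq \epsilon'\) for every process \(X\) as in the statement.

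The remaining time is divided into \(J\) rounds of equal length. Each round consists of a rounding to a lattice that is generic for all the pairs \(\theta_j (y, f)\), followed by a medium from Lemma~\ref{lem: turns}. The latter determines the precision of the rounding. In round \(j\), the lemma is applied to finitely many labelled lattice points, and a point with label \((y, f)\) is given the pair \(\theta_j (y, f)\). Taking unions of the resulting compact sets, we obtain one compact set for each label, and these sets are pairwise disjoint.

The labels are assigned as follows. In the first round, the accuracy is less than \(\delta_0\). A lattice point \(z \in B_{R + 1}\) receives a label \((y, f)\) such that \(y\) is a nearest point of \(E\) and \(\Gamma_f\) is a nearest one among the translates. In each later round, the accuracy is less than a third of the mutual distances of the compact sets from the previous round. A lattice point within this accuracy of one of these sets inherits its label.

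Let \(K_y\) be the union over \(f\) of the final sets with label \((y, f)\). Outside an event of probability at most \((2 J + 2) \epsilon'\), the process reaches a point \(z\) with \(|z - x| \leq 2 \epsilon'\) in the first round and keeps the label \((y, f)\) of this point until the end. Then \(|y - x| \leq \dist (x, E) + 4 \epsilon'\) and \(X_\Delta \in K_y\), and the integrated characteristics are within \(\epsilon / 2 + C J \epsilon'\) of \(\Delta \bar\theta (y, f)\). If \(c^{f'}\) is used and the initial rounding succeeds, then \(\dist (z, \Gamma_{f'}) \leq 2 \delta_0\), which forces \(f = f'\). The cost of each \(c^f\) is at most \((2 J + 1) \epsilon'\). A small choice of \(\epsilon'\) finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm: nec}} \label{sec: pf nec}
Replacing \(p\) by \(\lfloor p \rfloor \wedge (d - 1)\) weakens the hypothesis and, by ellipticity, does not affect the conclusion. So let \(p \in \{0, \dots, d - 1\}\).

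We need two facts about a continuous semimartingale \(X\) with bounded characteristics \((b_u, a_u)\) after time \(t\). The first is Krylov's estimate \cite[Section~2.3, Theorem~4]{krylov}. After Brownian scaling, it states that for \(r \leq 1\) and all Borel functions \(\varphi \geq 0\),
\begin{equation} \label{eq: krylov}
\frac{1}{r^2} E \int_t^{t + r^2} (\det a_u)^{\frac{1}{d + 1}} \varphi (u, X_u) \, du \leq C \Big( \frac{1}{r^{d + 2}} \iint \varphi^{d + 1} \, dx \, du \Big)^{\frac{1}{d + 1}},
\end{equation}
where \(C\) depends only on \(d\) and on the bound for the characteristics.

The second is the support theorem, cf.\ \cite{SV}: if \(\lambda (a_u)\) is bounded away from zero, then \(X - X_t\) stays with positive probability in any given uniform neighbourhood of any continuous path \(w\) with \(w (t) = 0\). To see this, we may take \(w\) smooth and put \(Z := X - X_t - w\). After an equivalent change of measure, \(Z\) has the drift \(- k Z\) until it leaves the neighbourhood. The drift of \(|Z|^4\) is then at most \(C / k\), so the exit probability is less than one for large \(k\).

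{\em Step 1: Preparations.}
Take classical equations as in Definition~\ref{def: limit}. For fixed \(x\), the compact convex sets \(\cC^n (0, x)\) lie in a common compact set of laws. By Definition~\ref{def: limit}~(iii) and the Hahn--Banach theorem, every Hausdorff limit point equals \(\cC (0, x)\). Hence
\begin{equation} \label{eq: hausdorff}
\cC^n (0, x) \to \cC (0, x) \quad \text{in the Hausdorff sense.}
\end{equation}
Passing to a subsequence, we may assume that the measures \(\lambda_n^{-p} \, dt \, dx\) converge vaguely to a Radon measure \(\mu\). Call \((t, x) \in (0, T) \times \bR^d\) {\em regular} if
\[
M (t, x) := \sup_{0 < r \leq 1} r^{- d - 2} \mu \big( [t - r^2, t + r^2] \times B_r (x) \big) < \infty.
\]
By the weak-type maximal inequality for parabolic cylinders, Lebesgue almost every point is regular.

Fix a regular point \((t, x)\), a time \(s \in (t, T)\), a symmetric matrix \(\Xi\) and \(\epsilon > 0\). Put
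\[
h (\omega) := \max_{f \in F} \langle \Xi, a (f, s, \omega) \rangle.
\]
Let \(\omega_1, \dots, \omega_m\) be paths that coincide on \([t, T]\) and pass through \(x\) at time \(t\). Suppose that the numbers \(h_i := h (\omega_i)\) are distinct, and that there are actions \(f_i\) with \(\dist (a (f_i, t, \omega_i), \sA_p) > 3 \epsilon\). In the next two steps we prove that
\begin{equation} \label{eq: count}
m \leq C_\epsilon M (t, x),
\end{equation}
with a constant that does not depend on the paths.

Let \(f'_i\) attain the maximum in \(h (\omega_i)\), and let \(\delta > 0\) be less than half of the mutual distances of the \(h_i\). Choose \(\rho \in (0, s - t)\) so small that, for all \(i\) and \(u \in [t, t + \rho]\),
\begin{align}
\|\omega - \omega_i\|_s \leq 2 \rho \ &\Longrightarrow \ h_i - \delta < \langle \Xi, a (f'_i, s, \omega) \rangle \leq h (\omega) < h_i + \delta, \label{eq: rho1} \\
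\|\omega - \omega_i\|_u \leq \rho \ &\Longrightarrow \ |a (f_i, u, \omega) - a (f_i, t, \omega_i)| \leq \epsilon. \label{eq: rho2}
\end{align}
Let \(P_i \in \cC (0, \omega_i (0))\) be the law obtained by using the action \(f_i\) up to time \(s\) and \(f'_i\) afterwards. By \eqref{eq: hausdorff}, there are \(P^n_i \in \cC^n (0, \omega_i (0))\) with \(P^n_i \to P_i\). For \(u \in [t, t + \rho]\), define
\[
G_{i, u} := \{ \|X - \omega_i\|_u \leq \rho \}, \qquad \nu^n_{i, u} := P^n_i \big( G_{i, u} \cap \{X_u \in \cdot \,\} \big).
\]

{\em Step 2: Different histories occupy different places.}
We show that for \(i \neq j\) and \(u \in [t, t + \rho]\), the mass of the minimum \(\nu^n := \nu^n_{i, u} \wedge \nu^n_{j, u}\) tends to zero. Let \(h_i > h_j\), and suppose that the mass is bounded away from zero along a subsequence. By {\em past} and {\em future} we mean the restrictions of a path to \([0, u]\) and \([u, T]\).

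Let \(Q^n_y\) be the conditional law of the future under \(P^n_i (\,\cdot \mid G_{i, u})\), given \(X_u = y\). Since the \(n\)-th equation is classical, the admissible laws for the future form a compact convex set that depends only on \(X_u\). By stability under conditioning, \(Q^n_y\) is a mixture of such laws for \(\nu^n_{i, u}\)-almost every \(y\). It is therefore admissible after {\em every} past that ends at \(y\). Put
\[
\varrho_n := \1_{G_{j, u}} \frac{d \nu^n}{d \nu^n_{j, u}} (X_u) \in [0, 1].
\]
Let \(S^n\) be the subprobability measure under which the past is distributed as under \(\varrho_n P^n_j\) and the future has the conditional law \(Q^n_{X_u}\). By convexity and stability under pasting,
\[
S^n + (1 - \varrho_n) P^n_j \in \cC^n (0, \omega_j (0)).
\]
Because \(\nu^n \leq \nu^n_{i, u}\), the law of the future under \(S^n\) is dominated by its law under \(\1_{G_{i, u}} P^n_i\).

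Let \(S \neq 0\) be a weak limit point of \(S^n\). By \eqref{eq: hausdorff}, \(S \leq P^*\) for some \(P^* \in \cC (0, \omega_j (0))\). The sets \(G_{i, u}\) and \(G_{j, u}\) are closed. So \(S\) is carried by \(G_{j, u}\), and the law of the future under \(S\) is dominated by its law under \(\1_{G_{i, u}} P_i\). Under the normalized measure \(S\), the process \(X\) has bounded characteristics after time \(u\), as this holds uniformly for the \(S^n\). Quadratic variation is unaffected by an absolutely continuous change of measure. Thus \(X\) is uniformly elliptic under \(S\), and the support theorem gives \(S (H) > 0\), where
\[
H := \Big\{ \sup_{u \leq u' \leq s} |X_{u'} - \omega_j (u')| \leq 2 \rho \Big\}.
\]

Let \(D\) be the upper right derivative of \(\langle \Xi, [X] \rangle\) at time \(s\). Both \(D\) and \(H\) are determined by the future. Recall that \(\omega_i = \omega_j\) on \([u, s]\). By \eqref{eq: rho1}, we have \(D > h_i - \delta\) on \(G_{i, u} \cap H\), \(P_i\)-almost surely. Hence \(D > h_i - \delta\) on \(H\), \(S\)-almost surely. On the other hand, \(D \leq h (X) < h_j + \delta\) on \(G_{j, u} \cap H\), \(P^*\)-almost surely, and hence \(S\)-almost surely on \(H\). This contradicts \(h_i - h_j > 2 \delta\).

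{\em Step 3: Each history has a cost.}
Let \(\lambda_{(p + 1)} (a)\) denote the \((p + 1)\)-th smallest eigenvalue of \(a\). It vanishes exactly when \(\dim \ker a > p\). By compactness, there is an \(\eta = \eta (\epsilon) > 0\) such that \(\dist (a, \sA_p) \leq \epsilon\) for all \(a \in \sA\) with \(\lambda_{(p + 1)} (a) < \eta\). Choose affine \(1\)-Lipschitz functions \(\Lambda_i\) with \(\Lambda_i \leq 0\) on \(\sA_p\) and \(\Lambda_i (a (f_i, t, \omega_i)) > 3 \epsilon\). Then
\begin{equation} \label{eq: affine}
\Lambda_i (a) \leq \epsilon + C \1_{\{\lambda_{(p + 1)} (a) \geq \eta\}}, \quad a \in \sA.
\end{equation}

For \(R \geq 2\) and small \(r > 0\), let
\[
U_i := \{ \|X - \omega_i\|_t < r \}, \qquad U := \{ X_u \in B_{R r} (x) \text{ for all } u \in [t, t + r^2] \}.
\]
By the support theorem, \(P_i (U_i) > 0\). We choose \(r\) outside a countable set, so that the \(U_i\) are continuity sets. Then \(\widetilde P^n_i := P^n_i (\,\cdot \mid U_i)\) converges to \(\widetilde P_i := P_i (\,\cdot \mid U_i)\). By \eqref{eq: modulus}, all these measures give mass at most \(C R^{-8}\) to the complement of \(U\). Given \(R\), we take \(r\) so small that \(r^2 \leq \rho\), \(R r \leq 1\) and \(U_i \cap U \subset G_{i, t + r^2}\). Writing \(a_u\) for the density of \([X]\), we obtain from \eqref{eq: rho2} that
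\[
\frac{1}{r^2} E^{\widetilde P_i} \int_t^{t + r^2} \Lambda_i (a_u) \, du \geq 2 \epsilon - C R^{-8}.
\]
The left-hand side is the limit of the same expression under \(\widetilde P^n_i\). Indeed, \(\Lambda_i\) is affine, and for uniformly bounded characteristics the quadratic variation converges jointly with the process. We now fix a large \(R = R (\epsilon)\). By \eqref{eq: affine}, there is a constant \(c_\epsilon > 0\) such that, for large \(n\),
\begin{equation} \label{eq: time}
\frac{1}{r^2} E^{\widetilde P^n_i} \Big[ \1_U \int_t^{t + r^2} \1_{\{\lambda_{(p + 1)} (a_u) \geq \eta\}} \, du \Big] \geq 2 c_\epsilon.
\end{equation}

Consider the measures \(\nu^n_{i, u} (dy) \, du\) on the cylinder \(Z := [t, t + r^2] \times B_{R r} (x)\). By Step~2 and dominated convergence, the masses of their pairwise minima tend to zero. Partition \(Z\) into Borel sets \(Z^n_1, \dots, Z^n_m\) such that, on \(Z^n_i\), the \(i\)-th measure has the largest density with respect to their sum. Then the \(i\)-th measure of \(Z \setminus Z^n_i\) tends to zero. As \(P^n_i (U_i) \to P_i (U_i) > 0\), it follows from \eqref{eq: time} that, for large \(n\),
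\[
\frac{1}{r^2} E^{\widetilde P^n_i} \int_t^{t + r^2} \1_{\{\lambda_{(p + 1)} (a_u) \geq \eta\}} \1_{Z^n_i} (u, X_u) \, du \geq c_\epsilon.
\]
Whenever \(\lambda_{(p + 1)} (a_u) \geq \eta\), we have \(\det a_u \geq \lambda_n (u, X_u)^p \eta^{d - p}\). We apply \eqref{eq: krylov} with \(\varphi = \1_{Z^n_i} \lambda_n^{- p / (d + 1)}\) and find a constant \(c'_\epsilon > 0\) such that
\[
\iint_{Z^n_i} \lambda_n^{-p} \, dy \, du \geq c'_\epsilon \, r^{d + 2}.
\]
Summing over \(i\) and letting \(n \to \infty\) gives
\[
m \, c'_\epsilon \, r^{d + 2} \leq \mu (Z) \leq M (t, x) (R r)^{d + 2},
\]
which is \eqref{eq: count}.

{\em Step 4: Connectedness.}
Let \((t, \omega (t))\) be regular and \(\Sigma (t, \omega) \not\subset \sA_p\). Let \(\Pi\) be the convex set of paths that agree with \(\omega\) on \([t, T]\). The set \(O := \{\omega' \in \Pi \colon \Sigma (t, \omega') \not\subset \sA_p\}\) is open in \(\Pi\), and so is the connected component \(O'\) of \(O\) that contains \(\omega\).

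By \eqref{eq: count}, applied with \(\epsilon = 1, 1/2, \dots\), the continuous function \(h\) takes only countably many values on \(O\). It is therefore constant on \(O'\). As \(\Xi\) was arbitrary and \(\Sigma\) has compact convex values, \(\Sigma (s, \cdot)\) is constant on \(O'\) for every \(s \in (t, T)\). By continuity, this extends to \(s \in [t, T]\) and to the closure of \(O'\). The case \(s = t\) shows that this closure is contained in \(O\). Hence \(O'\) is closed, and \(O' = \Pi\). This is the regeneration property at \((t, \omega)\).

Finally, let \((t, \omega)\) be any point with \(\Sigma (t, \omega) \not\subset \sA_p\), let \(\omega' = \omega\) on \([t, T]\), and let \(s \geq t\). Choose regular points \((t_k, x_k) \to (t, \omega (t))\). Put \(\omega_k := \omega + x_k - \omega (t_k)\). Let \(\omega'_k\) be equal to \(\omega' + x_k - \omega' (t_k)\) on \([0, t_k]\) and to \(\omega_k\) afterwards. Then \(\omega_k \to \omega\) and \(\omega'_k \to \omega'\) uniformly, and \(\Sigma (t_k, \omega_k) \not\subset \sA_p\) for large \(k\). Therefore \(\Sigma (s \vee t_k, \omega'_k) = \Sigma (s \vee t_k, \omega_k)\), and the assertion follows as \(k \to \infty\). \qed

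\subsection{Proof of Corollary \ref{cor: lowther}} \label{sec: pf lowther}
Take partitions \(0 = t_0 < \dots < t_k = n\) of \([0, n]\) whose mesh tends to zero as \(n \to \infty\), and which eventually contain each of the countably many fixed times of discontinuity of \(\xi\). Let \(m_i\) be the midpoint of \([t_i, t_{i + 1}]\), and let \(\varphi \geq 0\) be a continuous function that vanishes exactly at the points \(t_i\) and \(m_i\).

We first build a path-dependent martingale \(Y\) such that \(Y_0\) has the law of \(\xi_0\). On \([t_i, m_i]\), let \(dY_t = \epsilon \varphi (t) dW_t\), with \(\epsilon\) so small that all oscillations on these intervals are below \(1/n\) with probability at least \(1 - 1/n\). The increments \(U_i := Y_{m_i} - Y_{t_i}\) are independent nondegenerate Gaussian vectors, independent of \(Y_0\). Hence there are Borel functions \(y_i\) of \((Y_0, U_0, \dots, U_i)\) such that \((Y_0, y_0, \dots, y_{k - 1})\) has the law of \((\xi_{t_0}, \dots, \xi_{t_k})\). We replace them by Lipschitz functions, with an arbitrarily small error in probability. On \([m_i, t_{i + 1}]\), let
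\[
dY_t = L \varphi (t) \frac{Y_t - y_i}{1 \vee |Y_t - y_i|} \, dW^1_t.
\]
There, \(\rho_t := |Y_t - y_i|\) is a nonnegative martingale with \(d \rho_t = L \varphi (t) (1 \wedge \rho_t) dW^1_t\). By a time change and martingale convergence, \(\rho_{t_{i + 1}} \to 0\) in probability as \(L \to \infty\). For large \(L\), we can thus couple \(Y\) and \(\xi\) so that \(\max_i |Y_{t_i} - \xi_{t_i}|\) and \(\max_i |y_i - \xi_{t_{i + 1}}|\) are below \(1/n\) with probability at least \(1 - 1/n\).

It follows that \(Y_t - \xi_t \to 0\) in probability as \(n \to \infty\), for every \(t\). At the fixed times of discontinuity this is clear. At any other time \(t \in [t_i, t_{i + 1}]\), both \(\xi_{t_i}\) and \(\xi_{t_{i + 1}}\) tend to \(\xi_t\). So \(\rho_{m_i} \to 0\) in probability, and the maximal inequality for \(\rho\) gives the claim.

The equation for \(Y\) is linear and driftless, and it satisfies Condition~\ref{cond: main}. We apply Theorem~\ref{thm: suff}~(a) with \(T = n\), \(p = 0\) and \(\sA = \{\tr a \leq \Lambda\}\) for a large \(\Lambda\), and we integrate over the initial law. This yields a driftless diffusion with a bounded, smooth and Lipschitz coefficient whose law on \(C ([0, n]; \bR^d)\) is within Prokhorov distance \(1/n\) of the law of \(Y\). We extend the coefficient to all times by a smooth cut-off on \([n - 1, n]\). The resulting diffusions have the required property. \qed

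\end{document}
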